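\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ace}{d_{\rm ACE}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\err}{Err}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Consistent and computable Bayesian recovery of an unknown, growing number of communities\\ in multilayer networks}
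\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alaluusua and Leskel\"a gave conditions, in terms of a R\'enyi divergence $I_T$, under which the posterior of a two-block multilayer stochastic block model recovers the communities. Their result does not say how to compute the posterior, and they left open the case of a larger, possibly unknown, number of blocks. We allow the number of blocks to be unknown and to grow as fast as the square root of the number of nodes $N$. We prove that the posterior is consistent and that it can be sampled in polynomial time with inverse polynomial error in total variation. For $K$ equal blocks, sampling requires only $N\min\{I_T,1\}\ge CK^2$ with an absolute constant $C$. The number of layers and their link probabilities are otherwise arbitrary, and the guarantee holds for each fixed true block structure. Under the weaker condition $N\min\{I_T,1\}\ge CK\log K$, we reduce posterior sampling in polynomial time to finding one rough estimate of the communities.

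\medskip\noindent\textbf{MSC2020:} 05C80, 60J22, 62F15, 62H30, 65C05, 68W20
\end{abstract}

\section{Introduction}

Networks are often observed in several layers, corresponding for example to time slots or types of interaction. The stochastic block model (SBM) \cite{HLL} describes such data through a hidden partition of the nodes into communities, or blocks. A Bayesian analysis returns a posterior distribution on partitions, which records both an estimate and its uncertainty.

Such an analysis needs two guarantees. The first is consistency: the posterior should concentrate near the true partition. This has been studied for one layer in \cite{PV,ZG,KW,JT}. For multilayer networks with two blocks, Alaluusua and Leskel\"a \cite{AL} proved almost exact recovery when $I_T\gg N^{-1}$ and exact recovery when $I_T\ge(2+\delta)N^{-1}\log N$. They proposed the extension to more blocks, with their number possibly unknown, as an open problem.

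The second guarantee is computability. The posterior is normalised by a sum of exponentially many terms, and in practice it is replaced by the output of a Markov chain, such as the Gibbs sampler of \cite{NS} used in \cite{AL}. A consistency theorem does not cover that output. A good point estimate is not a substitute either, because below the exact recovery threshold the posterior need not concentrate on one partition.

This paper proves both guarantees for an unknown and growing number of blocks, uniformly in the number of layers and the link probabilities. The main tool is a recursion for the autocorrelations of a Markov chain, averaged over the data. It needs no bound on degrees or likelihood ratios, and the true partition need not be drawn from the prior.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, and $Ph$ or $P(h)$ for the mean of $h$ under $P$. Total variation distance is denoted by $\tv$. A \emph{pair} is a set of two nodes. The letters $C,c$ denote positive absolute constants that may change between occurrences. Three further absolute constants are fixed in this order: $C_0$ large, $C_1$ large, and $c_0$ small.

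\subsection{Multilayer stochastic block model}

There are $N$ nodes, $T$ layers and $K\ge2$ blocks. Let $\cZ_K$ be the set of labellings $z:[N]\to[K]$, with blocks $V_k=z^{-1}(k)$. Given $p_t,q_t\in[0,1]$, put $f=\otimes_{t=1}^T\Ber(p_t)$ and $g=\otimes_{t=1}^T\Ber(q_t)$. Under $P_z$ the vectors $X_{ij}\in\{0,1\}^T$ are independent over pairs, with law $f$ if $z(i)=z(j)$ and law $g$ otherwise. The R\'enyi divergence of order $1/2$ between $f$ and $g$ is
\[
 I_T=-2\log\sum_x\sqrt{f(x)g(x)}
 =-2\sum_{t=1}^T\log\Big(\sqrt{p_tq_t}+\sqrt{(1-p_t)(1-q_t)}\Big).
\]
For real $n>0$, let $\cZ_{K,n}$ consist of the labellings in which any two blocks together contain at least $2n$ nodes. For such a labelling $K\le N/n$, and at most one block has fewer than $n$ nodes. Equal blocks correspond to $n=N/K$. For two blocks, $\cZ_{2,N/2}=\cZ_2$ contains every labelling.

\subsection{Bayesian inference}

As in \cite{AL}, the laws $f,g$ are known. When $K$ is known we use the uniform prior $\Pi$ on $\cZ_K$, with posterior $\Pi_X(w)\propto P_w(X)$. When $K$ is unknown we use the prior $\bar\Pi$ that draws $k$ uniformly from $[N]$ and then $w$ uniformly from $\cZ_k$. Its posterior, a law on couples $(k,w)$, is $\bar\Pi_X$.

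A \emph{relabelling} of $z$ is its composition with a permutation of $[K]$. Let $\ace(w,z)$ be the least Hamming distance from $w$ to a relabelling of $z$, and let
\[
 \err_z(r)=P_z\Pi_X\{w:\ace(w,z)>r\}.
\]
The law of the output of a randomised algorithm, given the data $X$, is denoted by $\hat\Pi_X$. Running times count operations on real numbers.

\subsection{Large-scale recovery}

Consider a sequence of models in which all parameters, including $K$, may vary. Following \cite{AL}, the posterior \emph{exactly recovers} $z$ if $\err_z(0)\to0$, and \emph{almost exactly recovers} $z$ if $\err_z(\alpha N)\to0$ for each fixed $\alpha>0$. We use the same terms for $\hat\Pi_X$ and $\bar\Pi_X$, counting every outcome with $k\ne K$ as an error.

\section{Information-theoretic and computational thresholds}

\subsection{Main results}

The sampler is described in Section~\ref{sec:sampler}. It takes as input a size parameter $n$ and an accuracy $\epsilon$. Throughout, we assume that
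\begin{equation}\label{eq:eps}
 Ne^{-c_0n}\le\epsilon\le1/2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:comp}
 n^2\min\{I_T,1\}\ge C_0N .
\end{equation}
Then the sampler runs in time $CN^2T+(N/\epsilon)^C$, and for every $K\ge2$ and $z\in\cZ_{K,n}$,
\[
 P_z\,\tv(\hat\Pi_X,\Pi_X)\le\epsilon .
\]
\end{theorem}

Condition \eqref{eq:comp} gives $n\ge\sqrt N$, so \eqref{eq:eps} allows any inverse polynomial accuracy for large $N$. For $K=2$ take $n=N/2$. If $N<4C_0$ or $\epsilon<Ne^{-c_0N/2}$, then all $2^N$ labellings can be enumerated in time polynomial in $N/\epsilon$. Hence for two blocks the single condition $I_T\ge4C_0/N$ suffices, for every $z$ and every accuracy. It is weaker than the condition $I_T\gg N^{-1}$ of \cite[Theorem~1]{AL}.

The closest earlier result that we know for block models is due to Zhuo and Gao \cite{ZG}. They prove rapid mixing for a power of the posterior, with one layer and fixed $K$, above the exact recovery threshold. The mixing bounds of Liu, Mohanty, Rajaraman and Wu \cite{LMRW} for sparse two-block graphs hold at temperatures above that of an informative posterior. For the Gaussian analogue with two labels, $\mathbb Z_2$ synchronisation, sampling is known in Wasserstein distance \cite{MW}. In total variation it is known with side information \cite{BER}, at large signal strength \cite{PS}, and at every fixed supercritical signal strength \cite{Li}. These Gaussian results give sharper constants or faster algorithms than ours in their setting, but they do not cover binary layers or a growing number of blocks.

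For equal blocks and $I_T\le1$, condition \eqref{eq:comp} reads $NI_T\ge C_0K^2$. For one sparse layer with $p_1\asymp q_1$ this is the Kesten--Stigum condition up to a constant factor. Below that threshold, and for $K\ll\sqrt N$, even nontrivial estimation is conjectured to be impossible in polynomial time \cite{DKMZ,CMSW}.

The next theorem removes the knowledge of $K$.

\begin{theorem}\label{thm:unknown}
Assume \eqref{eq:comp}, and let $z$ have $K\ge2$ blocks, each with at least $n$ nodes. Then
\[
 P_z\bar\Pi_X\{k\ne K\}\le2Ne^{-n/8}.
\]
When the sampler is run without being given $K$, it obeys the same time bound and $P_z\,\tv(\hat\Pi_X,\bar\Pi_X)\le\epsilon$.
\end{theorem}

One may choose $n$ to give equality in \eqref{eq:comp}, so the sampler needs no information about $z$. Posterior consistency for an unknown number of blocks in one layer was studied in \cite{JT}. Theorem~\ref{thm:unknown} includes networks of bounded average degree.

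The recovery conditions take the following form.

\begin{theorem}\label{thm:recovery}
Let $z\in\cZ_{K,n}$. The posterior $\Pi_X$
\begin{itemize}
\item[(i)] almost exactly recovers $z$ if $nI_T-16\log K\to\infty$;
\item[(ii)] exactly recovers $z$ if $nI_T-\log N-32\log(N/n)\to\infty$.
\end{itemize}
If $N\to\infty$ and \eqref{eq:comp} holds, both statements hold for the polynomial-time sampler with $\epsilon=1/N$. If also all blocks have at least $n$ nodes, they hold for $\bar\Pi_X$ and for the sampler that is not given $K$.
\end{theorem}

For $K=2$ the conditions are $NI_T\to\infty$ and $NI_T-2\log N\to\infty$. Thus both theorems of \cite{AL} are special cases, and they now hold for a distribution that can be sampled. The part of Theorem~\ref{thm:recovery} about $\Pi_X$ follows from a standard union bound, and comparable thresholds are known \cite{ABH,MNS,ZZ,PC,ZG,ADL}. In particular, for fixed $K$ and $n\sim N/K$, the lower bounds of \cite[Theorem~3.2]{ADL} match (i) and the leading constant in (ii). The new content lies in the last two sentences of the theorem.

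The sampler needs \eqref{eq:comp} only to find a rough initial estimate. Its other steps work under a much weaker condition.

\begin{theorem}\label{thm:reduction}
Let $z\in\cZ_{K,n}$ and assume that
\begin{equation}\label{eq:info}
 \lambda:=n\min\{I_T,1\}\ge C_0\log(N/n).
\end{equation}
Let $\hat z\in\cZ_K$ be any estimator that sees each pair independently with probability $1/4$, and let $\epsilon_0$ be the probability that $\ace(\hat z,z)>n/16$. If $\hat z$ is used in Step~2 of the sampler, then the other steps take time $CN^2T+(N/\epsilon)^C$, and
\[
 P_z\,\tv(\hat\Pi_X,\Pi_X)\le\epsilon_0+\epsilon/2 .
\]
\end{theorem}

For equal blocks and $I_T\le1$, condition \eqref{eq:info} reads $NI_T\ge C_0K\log K$. In this whole range, sampling the posterior is therefore no harder than rough estimation from a quarter of the pairs.

\section{Posterior sampler}\label{sec:sampler}

Let $\lambda$ be as in \eqref{eq:info}, and put
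\[
 \theta=e^{-\lambda/1000},\qquad \gamma=\frac1{NI_T},\qquad m_0=\lfloor1/I_T\rfloor,\qquad
 R=\lceil(N/\epsilon)^{C_1}\rceil,\qquad \tau=\frac{f-g}{f+g}.
\]

\subsection{Initialisation}

The first steps combine a semidefinite relaxation \cite{GV,FC} with nodewise refinement \cite{ABH,GMZZ}.

\emph{Step 1 (splitting).} Give each pair $\{i,j\}$ independently one of four equally likely roles: pilot pair, core pair, vote for $i$, or vote for $j$.

\emph{Step 2 (pilot estimate).} Let $\mathbf Y_{ij}=4\tau(X_{ij})$ for pilot pairs, and let the other entries of $\mathbf Y$ be zero. Let $\hat{\mathbf Z}$ maximise $\langle\mathbf Y,\cdot\rangle$, up to additive error $1$, over positive semidefinite matrices with unit diagonal and nonnegative entries. Put $\cN_i=\{j:\hat{\mathbf Z}_{ij}>1/2\}$, and call $|\cN_i\triangle\cN_j|$ the distance between $i$ and $j$. A node is a \emph{centre} if at least $n/2$ nodes lie within distance $n/8$ of it. Choose a maximal family of centres $i_1,\dots,i_{\hat K}$ with mutual distances greater than $n$. If $K$ is not given, use $\max\{\hat K,2\}$ in its place from now on. Set $\hat z(j)=k$ if $j$ is within distance $n/4$ of $i_k$ for some $k\le K$, and set $\hat z(j)=K$ otherwise.

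\emph{Step 3 (voting).} Let $y(i)$ be a label $k$ that maximises the sum of $\tau(X_{ij})$ over the votes $\{i,j\}$ for $i$ with $\hat z(j)=k$. If $12N\theta\le\epsilon$, set $w=y$ and go to Step~5.

\subsection{Annealing}

Start from the product law
\[
 \Pi^{(0)}(w)\propto\prod_i\theta^{\one\{w(i)\ne y(i)\}} .
\]
Define $\Pi^{(j+1)}\propto\psi_j\Pi^{(j)}$ by changing one factor at a time, in three phases:
\begin{itemize}
\item[(a)] insert the likelihood factors of the core pairs;
\item[(b)] remove the $N$ initial factors;
\item[(c)] insert the likelihood factors of all other pairs.
\end{itemize}
After at most $N^2$ changes the law is $\Pi_X$. Each $\psi_j$ depends on at most two labels. Gradual insertion of data followed by resampling is standard in sequential Monte Carlo \cite{Chopin}.

An inserted pair $e$ is \emph{weak} if $f(X_e)/g(X_e)\in[1/4,4]$, and \emph{strong} otherwise. A strong pair may force two labels to agree, so we use cluster moves in the style of \cite{Wolff}. The Markov chain for $\Pi^{(j)}$ stays put with probability $1/2$. Otherwise it keeps each strong pair independently with probability $\gamma$, and takes the component $D$ of a uniformly random node in the resulting graph. If $|D|\le m_0/2$, it proposes for each node of $D$ an independent uniform label different from the current one. The proposal is symmetric, and is accepted by the Metropolis rule for $\Pi^{(j)}$.

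\emph{Step 4 (annealing).} Draw $w$ from $\Pi^{(0)}$. For each $j$ in turn, run the chain for $\Pi^{(j)}$ to obtain states $w_1=w,w_2,\dots,w_R$. Replace $w$ by $w_s$ with probability proportional to $\psi_j(w_s)$. If all these weights vanish, stop with an arbitrary output.

\emph{Step 5 (output).} Return a uniformly random relabelling of $w$, together with the number of labels if it was not given.

All steps obey the time bound of Theorem~\ref{thm:main}.

\section{Final remarks}

The proofs do not use the product form of $f$ and $g$. They apply to dependent layers whenever $f$, $g$ and their divergence can be evaluated.

The constant $C_0$ and the exponent in the running time are large. We do not locate the sharp computational threshold, and we make no claim about practical speed or about the plain Gibbs sampler. The link probabilities are assumed known, as in the theorems of \cite{AL}. Sampling under a prior on these probabilities, when the number of layers grows, is a natural next problem.

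\section{Proofs}

We write $I=I_T$ and fix $z\in\cZ_{K,n}$.

\subsection{Mirkin distance}

A pair is \emph{discordant} for $w$ if its nodes share a label in exactly one of $w$ and $z$. The number $\dis(w)$ of such pairs is half the Mirkin distance.

\begin{lemma}\label{lem:mirkin}
If $w\in\cZ_K$ and $d=\ace(w,z)$, then $\dis(w)\ge\max\{d(2n-d),\,nd/8\}$.
\end{lemma}

\begin{proof}
Relabel $w$ so that $\Ham(w,z)=d$. A misclassified node $i$ is discordant with every correctly classified node of $V_{z(i)}\cup V_{w(i)}$. This gives the first bound.

For the second, let $V_1$ be a smallest block. Say that a block $V_k$ with $k\ge2$ owns the label $l$ if $V_k\cap w^{-1}(l)$ contains more than half of $V_k$ and more than half of $w^{-1}(l)$. Ownership is a partial matching. Mark each node outside $V_1$ whose label is not owned by its block, and each node of $V_1$ whose label is owned. Every marked node lies in at least $n/2$ discordant pairs. So if $d'$ nodes are marked, then $\dis(w)\ge nd'/4$.

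Extend ownership to a permutation. If every $V_k$ with $k\ge2$ owns a label, this shows $d\le d'$. Otherwise a whole block is marked, so $d'\ge|V_1|$ and $d\le d'+|V_1|\le2d'$.
\end{proof}

\subsection{Upper bound on posterior mass}

The next lemma is a variant of \cite[Lemma~2]{AL} for groups of labellings. Let $\cO\subset\cZ_K$ be the set of relabellings of $z$. It has $K!$ elements, since at most one block is empty.

\begin{lemma}\label{lem:mass}
If some $M$ pairs are discordant for every $w\in\cS$, then
\[
 P_z\Pi_X(\cS)\le\big(\Pi(\cS)/\Pi(\cO)\big)^{1/2}e^{-IM/2}.
\]
The same holds for the prior $\bar\Pi$.
\end{lemma}

\begin{proof}
Let $P_\cS$ be the prior average of $P_w$ over $\cS$. The posterior mass of $\cS$ is at most $1$ and at most $\Pi(\cS)P_\cS(X)/(\Pi(\cO)P_z(X))$. It is thus at most the square root of this ratio. The affinity $\sum_X\sqrt{P_z(X)P_\cS(X)}$ can only increase under marginalisation, and on the given $M$ pairs it equals $e^{-IM/2}$.
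\end{proof}

Up to relabelling, at most $\binom NdK^d\le(eNK/d)^d$ labellings have $\ace(w,z)=d$. Applying both lemmas to each class of relabellings gives
\begin{equation}\label{eq:err}
 \err_z(r)\le\sum_{r<d\le N}\binom NdK^d\exp\Big(-\frac I2\max\{d(2n-d),\,nd/8\}\Big).
\end{equation}

\begin{lemma}\label{lem:K}
Under the assumptions of Theorem~\ref{thm:unknown}, each value $k\ne K$ has expected posterior probability at most $2e^{-n/8}$.
\end{lemma}

\begin{proof}
By \eqref{eq:comp}, $nI\ge C_0N/n\ge C_0K$ and $K\le n/C_0\le N/(C_0K)$.

Let $k<K$, and group the labellings in $\cZ_k\subset\cZ_K$ by the partition they induce. Each has $d=\ace(w,z)\ge(K-k)n$. The prior ratio of its group to $\cO$ is at most $(K/k)^N\le e^{(K-k)N}\le e^{dN/n}$. As in \eqref{eq:err}, the expected posterior mass is at most
\[
 \sum_{d\ge n}\Big(\frac{eNK}{n}\,e^{N/(2n)-nI/16}\Big)^d\le\sum_{d\ge n}e^{-d}\le2e^{-n}.
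\]

Let $k>K$ and $w\in\cZ_k$. If more than half of a block $V_b$ has the same label under $w$, let $D_b$ be the rest of $V_b$. Otherwise choose a union $D_b$ of label classes within $V_b$ such that $|V_b|/4\le|D_b|\le|V_b|/2$. Group the labellings by $D=\bigcup_bD_b$, and put $d=|D|$.

The pairs between $D_b$ and $V_b\setminus D_b$, over all $b$, number at least $nd/2$ and are discordant throughout the group. If $|D_b|<|V_b|/4$, then $w$ is constant on $V_b\setminus D_b$. Given $k$, the group therefore has prior probability at most
\[
 \prod_bk^{-(|V_b|-4|D_b|-1)_+}\le(K+1)^{-(N-4d-K)}.
\]
Given $K$, the set $\cO$ has prior probability $K!K^{-N}\ge e^{-K}K^{K-N}$. The prior ratio is thus at most $e^{K+1-N/(2K)}(K+1)^{4d}$. Summing Lemma~\ref{lem:mass} over $D$ gives
\[
 e^{(K+1)/2-N/(4K)}\big(1+(K+1)^2e^{-nI/4}\big)^N\le e^{-N/(8K)}\le e^{-n/8}.\qedhere
\]
\end{proof}

\subsection{Preliminary estimates}

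Let $a=\frac12\sum_x(f-g)^2/(f+g)$. We have $f\tau+g\tau=0$ and $f\tau-g\tau=f(\tau^2)+g(\tau^2)=2a$. Hence $\tau$ has mean $a$ under $f$, mean $-a$ under $g$, and second moment at most $2a$ under both. Moreover $|\tau|\le1$ and
\[
 a\ge\tfrac12\sum_x(\sqrt f-\sqrt g)^2=1-e^{-I/2}\ge\tfrac13\min\{I,1\}.
\]

We use three standard facts.
\begin{itemize}
\item Bernstein's inequality: a sum of independent centred variables bounded by $b$ in absolute value, with total variance at most $v$, is at least $u>0$ with probability at most $\exp(-u^2/(2v+2bu/3))$.
\item Grothendieck's inequality: for a real matrix $(b_{ij})$ and unit vectors $u_i$, we have $\sum b_{ij}\langle u_i,u_j\rangle\le2\max_{s,t\in\{\pm1\}^N}\sum b_{ij}s_it_j$.
\item The unit ball of any norm on $\mathbb R^N$ has a $1/4$-net, in that norm, of at most $9^N$ points.
\end{itemize}

\begin{lemma}\label{lem:pilot}
Assume \eqref{eq:comp}. With probability at least $1-2e^{-N}$, Step~2 gives $\ace(\hat z,z)\le n/16$, and also $\hat K=K$ if all blocks have at least $n$ nodes.
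\end{lemma}

\begin{proof}
Let $\mathbf Z_{ij}=\one\{z(i)=z(j)\}$, $\mathbf E=\mathbf Y-\E\mathbf Y$ and $r=n^2/512$. Write $|\cdot|_1$ for the entrywise $\ell_1$ norm. The entries of $\mathbf E$ above the diagonal are independent, bounded by $5$, and have variance at most $8a$.

Suppose that $|\hat{\mathbf Z}-\mathbf Z|_1>r$. By convexity there is a feasible matrix $\mathbf Z+\Delta$ with $|\Delta|_1=r$ and $\langle\mathbf Y,\Delta\rangle\ge-1$. Since $\langle\E\mathbf Y,\Delta\rangle=-a|\Delta|_1$,
\begin{equation}\label{eq:sdp}
 ar\le1+\langle\mathbf E,\Delta\rangle .
\end{equation}
We split the last term as in Fei and Chen \cite{FC}. Let $\mathbf P$ be the projection that averages over each block, and let $\Psi=(\mathrm{Id}-\mathbf P)(\mathbf Z+\Delta)(\mathrm{Id}-\mathbf P)$. As $\mathbf{PZ}=\mathbf Z$,
\[
 \langle\mathbf E,\Delta\rangle=\langle\mathbf E,\Psi\rangle+\langle\mathbf{EP},2\Delta-\mathbf P\Delta\rangle .
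\]

The matrix $\Psi$ is positive semidefinite, $\Psi_{ii}\le4$, and $\tr\Psi=-\tr(\mathbf P\Delta)\le r/n+n\le2n$. Here the term $n$ accounts for a possible small block. Grothendieck's inequality, applied to $b_{ij}=\mathbf E_{ij}\sqrt{\Psi_{ii}\Psi_{jj}}$, gives
\[
 \langle\mathbf E,\Psi\rangle\le2\sup_{x,x'\in\mathcal B}x^\top\mathbf Ex',\qquad
 \mathcal B=\{x:\|x\|_\infty\le2,\ \|x\|_2^2\le2n\}.
\]
The supremum is at most twice the maximum over a $1/4$-net of $\mathcal B$. For fixed $x,x'$, the form is a sum of bounded independent terms with total variance at most $Can^2$. Bernstein's inequality and a union bound give $\langle\mathbf E,\Psi\rangle\le C(n\sqrt{aN}+N)$, except with probability $e^{-N}$.

Next put $S_{ik}=\sum_{j\in V_k}\mathbf E_{ij}$ and $\Sigma=\sum_{i,k}(|S_{ik}|-a|V_k|/12)_+$. The matrix $2\Delta-\mathbf P\Delta$ has entries bounded by $3$ and $\ell_1$ norm at most $3r$. Hence $\langle\mathbf{EP},2\Delta-\mathbf P\Delta\rangle\le ar/4+3\Sigma$. Write
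\[
 \Sigma=\max_{s\in\{0,\pm1\}^{N\times K}}\sum_{i,k}\big(s_{ik}S_{ik}-a|V_k||s_{ik}|/12\big).
\]
For fixed $s$ and $0<u\le1/2$, we have $\E\exp(u\sum s_{ik}S_{ik})\le\exp(Cu^2a\sum|V_k||s_{ik}|)$. Take $u$ to be a small absolute constant and sum over $s$. Since $an\ge C_0K/3$,
\[
 \E e^{u\Sigma}\le\prod_{i,k}\big(1+2e^{-ca|V_k|}\big)\le3^N\exp(2NKe^{-can})\le e^{2N}.
\]
So $\Sigma\le CN$, except with probability $e^{-N}$. These bounds contradict \eqref{eq:sdp}, because $an^2\ge C_0N/3$.

We may thus assume $|\hat{\mathbf Z}-\mathbf Z|_1\le r$, which gives $\sum_i|\cN_i\triangle V_{z(i)}|\le n^2/256$. Call $i$ good if $|\cN_i\triangle V_{z(i)}|\le n/16$. At most $n/16$ nodes are not good. Good nodes in blocks of size at least $n$ are centres. Every centre $i$ is within distance $n/8$ of a good node, so $\cN_i$ differs from some block in at most $3n/16$ nodes. Distinct blocks differ in at least $2n$ nodes.

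The chosen family therefore has exactly one centre for each block of size at least $n$, and at most one for a smaller block. A good node receives the label of the centre of its block. If its block has no centre, it receives the otherwise unused label $K$. Both claims follow.
\end{proof}

Call the splitting \emph{regular} if, for all $i$ and $k\ne z(i)$, at least $n/4$ core pairs and at least $n/4$ votes for $i$ join $i$ to $V_{z(i)}\cup V_k$. By \eqref{eq:eps}, $n$ is large. Bernstein's inequality shows that regularity fails with probability at most $2N^2e^{-cn}$.

\begin{lemma}\label{lem:vote}
Assume \eqref{eq:info}. Condition on a regular splitting and on a pilot estimate with $\Ham(\hat z,z)\le n/16$. Then the labels $y(i)$ are independent of each other and of the core data, and each differs from $z(i)$ with probability at most $\theta$.
\end{lemma}

\begin{proof}
Independence holds because the sets of pairs involved are disjoint. The score of $z(i)$ minus the score of a label $k\ne z(i)$ is a sum of $s\ge3n/16$ terms $\pm\tau(X_{ij})$. All but at most $n/16\le s/3$ of them have mean $a$, and the rest have mean at least $-a$. The sum has mean at least $as/3$ and variance at most $2as$. It is nonpositive with probability at most $e^{-as/40}\le e^{-\lambda/640}$. Finally $Ke^{-\lambda/640}\le\theta$ by \eqref{eq:info}.
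\end{proof}

\subsection{Restricted systems}\label{sec:systems}

In Sections~\ref{sec:systems}--\ref{sec:step} we assume \eqref{eq:info} and $I\le1/64$. Put
\[
 L=KNI=K/\gamma,\qquad\delta=\theta^{1/22}=e^{-nI/22000}.
\]
Then $\gamma\le1/2$ and $K\le L\le\lambda(N/n)^2$. By taking $C_0$ large we ensure that
\begin{equation}\label{eq:small}
 L^C\delta\le1/8
\end{equation}
for each of the finitely many constants $C$ that occur below.

We identify a labelling $w$ with its set of errors $W=\{(i,w(i)):w(i)\ne z(i)\}$, called a \emph{configuration}. Let $\ul W$ be its set of nodes. Let $\chi_e(W)$ indicate that $e$ is discordant, and let $x_S(W)=\one\{S\subset W\}$. Put $r_e=g(X_e)/f(X_e)$ if $e$ lies within a block of $z$, and $r_e=f(X_e)/g(X_e)$ otherwise. Then $\E r_e\le1$ and $\E\sqrt{r_e}=e^{-I/2}$.

A \emph{system} consists of a set $G$ of pairs, a set $U$ of free nodes, an integer budget $0\le m\le m_0$, and random vectors $v_i=(v_{ik})_{k\ne z(i)}$ of positive weights. These vectors are independent of each other and of the data $(X_e)_{e\in G}$, which follow $P_z$. On $\Omega=\{W:\ul W\subset U,\ |W|\le m\}$ the system defines the probability measure
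\[
 \mu(W)\propto\omega(W)=\prod_{(i,k)\in W}v_{ik}\prod_{e\in G:\,\chi_e(W)=1}r_e .
\]
Let $\deg(i,k)$ count the pairs in $G$ that join $i$ to $V_{z(i)}\cup V_k$. The system is \emph{admissible} if
\begin{equation}\label{eq:adm}
 \E\sqrt{v_{ik}}\;e^{-I(\deg(i,k)-m)/2}\le\delta^{10}\qquad\text{for all }i\in U,\ k\ne z(i).
\end{equation}
Counting discordant pairs as in the first part of Lemma~\ref{lem:mirkin}, we then have
\begin{equation}\label{eq:peierls}
 \E\sqrt{\omega(W)}\le\delta^{10|W|},\qquad W\in\Omega .
\end{equation}
Since $\omega(\emptyset)=1$, we also have $\mu(W)\le\sqrt{\omega(W)}$. Hence, for $m>m_0/2$, the mass $\sigma=\mu\{|W|>m/4\}$ satisfies
\begin{equation}\label{eq:tail}
 \E\sigma\le\sum_{d>m/4}(eNK\delta^{10}/d)^d\le\sum_{d>m/4}(16eL\delta^{10})^d\le2\delta^{9m/4}.
\end{equation}

From now on, weak and strong refer to pairs in $G$. Put $\ell_e=\log r_e$ for weak pairs, and $\ell_e=0$ for all other pairs. We claim that for $e\in G$,
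\begin{equation}\label{eq:weak}
 \mathbb P(e\text{ strong})\le4I,\qquad|\E(\ell_e\mid e\text{ weak})|+\E(\ell_e^2\mid e\text{ weak})\le CI,
\end{equation}
both under the original law and after reweighting by $e^{I/2}\sqrt{r_e}$. Indeed, $u=\sqrt{r_e}-1$ satisfies $|\E u|\le I/2$ and $\E u^2\le I$. For a strong pair, $1\le4u^2$ and $\sqrt{r_e}\le2u^2$, which gives the first bound. The second follows from $|\ell_e|\le C|u|$, $|\ell_e-2u|\le Cu^2$, and $\sqrt{r_e}\le2$ for weak pairs.

For $W\ne W'$, let $D$ be the set of nodes whose labels differ, and let $\partial(D)$ count the strong pairs with exactly one node in $D$. Put
\[
 \kappa(W,W')=L^{-|D|}(1-\gamma)^{\partial(D)}
\]
if $|D|\le m_0/2$ and $D$ is connected by strong pairs. In all other cases put $\kappa=0$. With $\eta_m=\delta^{3m-2m_0}$, define the quadratic form $\cQ(\varphi)=\sum_{W\in\Omega}\Gamma(W)$, where
\[
 \Gamma(W)=\eta_m\mu(W)\varphi(W)^2+\sum_{W'\in\Omega}\kappa(W,W')\min\{\mu(W),\mu(W')\}\big(\varphi(W)-\varphi(W')\big)^2 .
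\]
It is positive definite on functions on the support of $\mu$. The dual seminorm
\[
 \|h\|=\sup\{\Cov_\mu(h,\varphi):\cQ(\varphi)\le1\}
\]
is a regularised version of the $H_{-1}$ norm that controls time averages of reversible chains \cite{KV}.

\subsection{Upper bound on autocorrelations}

The next lemma is the main step of the paper. Strong pairs are sparse, and we handle them by switching the components on which two independent samples disagree. This device goes back to \cite{JS,vdB}. Galanis and \v Stefankovi\v c \cite{GS} use it to prove weak Poincar\'e inequalities on graphs of bounded degree, and such inequalities are linked to annealing in \cite{HMRW}. Weak pairs need a different treatment, since the sum of $|\ell_e|$ at one node can be of order $\sqrt N$. We delete a cluster of nodes, as in the cavity method \cite{Tal}. Because $\|\cdot\|$ comes from an inner product, the weak pairs at the cluster then cancel in mean square.

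\begin{lemma}\label{lem:cavity}
Every admissible system has the following properties.
\begin{itemize}
\item[(i)] $\E\|x_S\|^2\le\delta^{|S|}$ for every nonempty $S\in\Omega$.
\item[(ii)] If $m=m_0$ and $O\subset U$ has one or two nodes, then $h_O=\mu\{\ul W\cap O=\emptyset\}$ satisfies $\E[(1-\sigma)h_O^{-1/2}]\le L^C$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $m$. If $m\le m_0/2$, then $\|x_S\|^2\le1/\eta_m\le\delta^m\le\delta^{|S|}$. So let $m>m_0/2$, and assume (i) for all admissible systems with smaller budget. For (i), put $O=\ul S$.

\medskip\noindent\emph{1. Deleting a cluster.}
Consider sets $A$ with $O\subset A\subset U$ and $|A|\le m/2$. Call $A$ a \emph{cluster} if each of its nodes is joined to $O$ by a path of strong pairs within $A$.

The \emph{cavity system} of $A$ has budget $m-|A|$, and keeps only the pairs disjoint from $A$. Its free nodes are those of $U\setminus A$ that have no strong pair to $A$. Denote its state space, measure, form and seminorm by $\Omega_A$, $\nu$, $\cQ_A$ and $\|\cdot\|_A$. Conditionally on which pairs meeting $A$ are strong, it is an admissible system, because the left side of \eqref{eq:adm} does not increase.

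Say that a configuration $B$ is \emph{on} $A$ if $\ul B\subset A$. There are $K^{|A|}$ such configurations. For $Y\in\Omega_A$, no strong pair joins $A$ to $\ul Y$. Therefore
\begin{equation}\label{eq:factor}
 \mu(B\cup Y)=\zeta\,\omega(B)F_B(Y)\,\nu(Y),
\end{equation}
where $\zeta>0$ does not depend on $B$ or $Y$, and
\[
 F_B(Y)=\prod_{(j,k)\in Y}(1+\xi_{jk}),\qquad
 1+\xi_{jk}=\exp\sum_{i\in A}\big[\chi_{ij}(B\cup\{(j,k)\})-\chi_{ij}(B)\big]\ell_{ij}.
\]
The \emph{slice} $[B]=\{B\cup Y:Y\in\Omega_A\}$ has $\mu$-mass $\pi(B)=\zeta\omega(B)\nu(F_B)$. Put $J_B=\exp\sum_{e\subset A}\chi_e(B)\ell_e$ and
\[
 M=\max_{B\text{ on }A}\max\{\nu(F_B),\ \nu(1/F_B),\ J_B,\ 1/J_B\}\ge1 .
\]
Jensen's inequality gives $1/\nu(F_B)\le M$, and so
\begin{equation}\label{eq:slice}
 \pi(B)\le\sqrt{\pi(B)}\le M\sqrt{\pi(\emptyset)\,\omega(B)} .
\end{equation}

For $S'\in\Omega_A$, let $u_{S'}$ represent the functional $\Cov_\nu(x_{S'},\cdot)$ in the inner product given by $\cQ_A$. Then $\cQ_A(u_{S'})=\|x_{S'}\|_A^2$. With $\xi^{S'}=\prod_{(j,k)\in S'}\xi_{jk}$ we have $F_B=\sum_{S'}\xi^{S'}x_{S'}$. Hence $u^B=\sum_{S'}\xi^{S'}u_{S'}$ represents $\Cov_\nu(F_B,\cdot)$.

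Write $\cQ_A(u)=\sum_\alpha q_\alpha(\nabla_\alpha u)^2$, summed over $\alpha=(Y,Y')\in\Omega_A^2$. Here $\nabla_\alpha u=u(Y)-u(Y')$ if $Y\ne Y'$, and $\nabla_\alpha u=u(Y)$ if $Y=Y'$. Let $b_A$ count the strong pairs meeting $A$, and define
\[
 H=\max_{B\text{ on }A}\sum_\alpha q_\alpha(\nabla_\alpha u^B)^2\Big(\frac1{F_B(Y)}+\frac1{F_B(Y')}\Big),\qquad
 \Xi_A=M^9\big(H+(1-\gamma)^{-b_A}\big).
\]

\medskip\noindent\emph{2. A moment bound.}
We show that for $s\ge|O|$ and $b\ge0$,
\begin{equation}\label{eq:moment}
 \E\sum_{\substack{A\text{ cluster}\\|A|=s}}\ \sum_{\substack{B_*\text{ on }A\\|B_*|\ge b}}\sqrt{\omega(B_*)}\;\Xi_A\le L^{Cs}\delta^{10b}.
\end{equation}
Fix $A$ and $B_*$, and let $\tilde\E$ be the expectation after reweighting by $\sqrt{\omega(B_*)}$. The normalising constant is at most $\delta^{10b}$ by \eqref{eq:peierls}. The weight is a product, so all variables remain independent. Those of the cavity system keep their laws, and \eqref{eq:weak} holds.

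Let $\cF$ be generated by the set of strong pairs, the data on pairs disjoint from $A$, and the vectors $v_i$. The objects $\nu$, $q_\alpha$, $u_{S'}$ and $b_A$ are $\cF$-measurable. Given $\cF$, the variables $\ell_e$ for $e$ meeting $A$ are independent and bounded by $\log4$. Their means and second moments are at most $CI$ in absolute value.

Call $\Phi=\exp\sum_et_e\ell_e$ a \emph{tilt} if the coefficients $|t_e|\le10$ are $\cF$-measurable and are nonzero for at most $2ms$ pairs, all meeting $A$. Since $mI\le1$,
\[
 \tilde\E(\Phi\mid\cF)\le(1+CI)^{2ms}\le C^s .
\]
By Jensen's inequality, $M^9\le\sum_B\big(\nu(F_B^9)+\nu(F_B^{-9})+J_B^9+J_B^{-9}\big)$. Thus $M^9$, and each $M^9/F_B(Y)$, is bounded by a combination of tilts whose coefficients are nonnegative, $\cF$-measurable, and sum to $4K^s$.

Let $\E_\Phi$ be the conditional expectation given $\cF$, further reweighted by a tilt $\Phi$. Under $\E_\Phi$ the $\ell_e$ are still independent, and obey the same moment bounds with a larger $C$. Hence the vectors $(\xi_{jk})_k$ are independent over $j$. As $sI\le1$, the first two moments of $1+\xi_{jk}$ are $1+O(sI)$. So $|\E_\Phi\xi_{jk}|$ and $\E_\Phi\xi_{jk}^2$ are at most $\beta=CsI$.

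Put $\rho=s/N$ and $\beta'=K(\beta^2/\rho+\beta)$, so that $NK\beta'\le CL^2s$. For real coefficients, separating the mean from the variance gives
\begin{align*}
 \E_\Phi\Big(a_0+\sum_ka_k\xi_{jk}\Big)^2
 &\le(1+\rho)a_0^2+\big((1+\rho^{-1})K\beta^2+K\beta\big)\sum_ka_k^2\\
 &\le(1+\rho)\Big(a_0^2+\beta'\sum_ka_k^2\Big).
\end{align*}
Applying this to one node $j$ at a time, and using $(1+\rho)^N\le e^s$, we get
\[
 \E_\Phi\Big(\sum_{S'}a_{S'}\xi^{S'}\Big)^2\le e^s\sum_{S'}(\beta')^{|S'|}a_{S'}^2 .
\]
Take $a_{S'}=\nabla_\alpha u_{S'}$, and sum over the tilts, over $\alpha$ and over $B$. This yields
\[
 \tilde\E(\Xi_A\mid\cF)\le L^{Cs}\Big(\sum_{S'\ne\emptyset}(\beta')^{|S'|}\|x_{S'}\|_A^2+(1-\gamma)^{-b_A}\Big).
\]
Now condition only on which pairs meeting $A$ are strong. This determines $b_A$ and whether $A$ is a cluster. By the induction hypothesis and \eqref{eq:small}, the sum over $S'$ has conditional mean at most $(1+K\beta'\delta)^N\le\exp(CL^2\delta s)\le e^s$.

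A cluster has a spanning forest of strong pairs rooted at $O$. There are at most $s^{s'}$ such forests, each with $s'=s-|O|$ pairs. By \eqref{eq:weak} and $(1-\gamma)^{-1}\le1+2\gamma$,
\[
 \tilde\E\big[\one\{A\text{ cluster}\}(1-\gamma)^{-b_A}\big]\le(8sI)^{s'}(1+8\gamma I)^{Ns}\le(8sI)^{s'}e^{8s}.
\]
There are at most $N^{s'}/s'!$ sets $A$, and at most $K^s$ configurations $B_*$ on each. Since $(8sNI)^{s'}/s'!\le(8eL)^s$, we obtain \eqref{eq:moment}.

\medskip\noindent\emph{3. Two independent samples.}
Fix a function $\varphi$ on $\Omega$. We have
\begin{equation}\label{eq:cov}
 \Cov_\mu(x_S,\varphi)=\sum_{W,W'}\mu(W)\mu(W')\,x_S(W)\big(\varphi(W)-\varphi(W')\big).
\end{equation}
Consider the rectangles $[B]\times[B']$ for which $A=\ul B\cup\ul{B'}$ is a cluster. They are disjoint, because $A$ is the set of nodes joined to $O$ by strong paths within $\ul W\cup\ul{W'}$. They cover all $(W,W')$ with $S\subset W$ and $|W|,|W'|\le m/4$. By the Cauchy--Schwarz inequality, the uncovered terms of \eqref{eq:cov} contribute at most $(8\sigma\cQ(\varphi)/\eta_m)^{1/2}$.

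Put $\Gamma[B]=\sum_{W\in[B]}\Gamma(W)$ and $\cR_A=\sum_{\ul B\cup\ul{B'}=A}\Gamma[B]\,\pi(B')$. Disjointness gives
\begin{equation}\label{eq:disjoint}
 \sum_{A\text{ cluster}}\cR_A\le\sum_{W,W'}\Gamma(W)\mu(W')=\cQ(\varphi).
\end{equation}

Take a rectangle with $S\subset B$ and mass $\varpi=\pi(B)\pi(B')>0$; the others contribute nothing. Write $\varphi_B(Y)=\varphi(B\cup Y)$. By \eqref{eq:factor}, its contribution to \eqref{eq:cov} is
\begin{equation}\label{eq:three}
 \varpi\frac{\Cov_\nu(F_B,\varphi_B)}{\nu(F_B)}+\varpi\,\nu(\varphi_B-\varphi_{B'})-\varpi\frac{\Cov_\nu(F_{B'},\varphi_{B'})}{\nu(F_{B'})}.
\end{equation}

For the first term, note that $\kappa(B\cup Y,B\cup Y')$ equals the cavity rate $\kappa(Y,Y')$, since free cavity nodes have no strong pairs to $A$. Also $\eta_{m-|A|}=\delta^{-3|A|}\eta_m$. The Cauchy--Schwarz inequality and \eqref{eq:factor} give
\[
 \Cov_\nu(F_B,\varphi_B)^2\le H\sum_\alpha q_\alpha\min\{F_B(Y),F_B(Y')\}(\nabla_\alpha\varphi_B)^2
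 \le\frac{H\delta^{-3|A|}\,\Gamma[B]}{\zeta\omega(B)} .
\]
So the square of the first term is at most $\varpi MH\delta^{-3|A|}\cR_A$. The same holds for the third term.

For the middle term, split the nodes where $B$ and $B'$ disagree into components connected by strong pairs. Pass from $B$ to $B'$ by switching one component at a time. This takes at most $|A|$ steps. Let $B_1,B_2$ be the two ends of one step, named so that $\omega(B_1)\le\omega(B_2)$. Let $B_1'$ be the configuration obtained from $B'$ by the switches that turn $B$ into $B_1$. Then $\ul{B_1}\cup\ul{B_1'}=A$.

The node weights in $\omega(B_1)\omega(B_1')$ are those in $\omega(B)\omega(B')$. Moreover $\chi_e(B_1)+\chi_e(B_1')=\chi_e(B)+\chi_e(B')$, unless $e$ joins a switched component to an unswitched one. Such a pair lies in $A$ and is not strong. Hence
\[
 \omega(B)\omega(B')=\omega(B_1)\omega(B_1')\frac{J_BJ_{B'}}{J_{B_1}J_{B_1'}},
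 \qquad\text{and so}\qquad\varpi\le M^7\zeta\omega(B_1)\pi(B_1').
\]
The move from $B_1\cup Y$ to $B_2\cup Y$ has rate at least $\kappa_A=L^{-|A|}(1-\gamma)^{b_A}$. By the Cauchy--Schwarz inequality and \eqref{eq:factor},
\[
 \big[\nu(\varphi_{B_1}-\varphi_{B_2})\big]^2\le2M\,\nu\big(\min\{F_{B_1},F_{B_2}\}(\varphi_{B_1}-\varphi_{B_2})^2\big)
 \le\frac{2M\,\Gamma[B_1]}{\kappa_A\zeta\omega(B_1)} .
\]
Thus the square of $\varpi\,\nu(\varphi_{B_1}-\varphi_{B_2})$ is at most $2\varpi M^8\cR_A/\kappa_A$.

\medskip\noindent\emph{4. Proof of (i).}
One of $B,B'$, say $B_*$, has at least $|A|/2$ elements, and $\varpi\le M\sqrt{\omega(B_*)}$ by \eqref{eq:slice}. A cluster $A$ gives at most $K^{2|A|}(|A|+2)$ terms of the kinds just bounded. Its total contribution is therefore at most $\sqrt{\Theta_A\cR_A}$ in absolute value, where
\[
 \Theta_A=L^{C|A|}\delta^{-3|A|}\,\Xi_A\sum_{B_*\text{ on }A,\ |B_*|\ge|A|/2}\sqrt{\omega(B_*)}
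\]
does not depend on $\varphi$. By \eqref{eq:disjoint} and the Cauchy--Schwarz inequality,
\[
 \|x_S\|^2\le2\sum_{A\text{ cluster}}\Theta_A+16\sigma/\eta_m .
\]
We have $1/\eta_m\le\delta^{-m}$ and $m\ge\max\{32,|S|\}$. So \eqref{eq:moment}, \eqref{eq:tail} and \eqref{eq:small} give
\[
 \E\|x_S\|^2\le2\sum_{s\ge|S|}(L^C\delta^2)^s+32\delta^{5m/4}\le\delta^{|S|}.
\]
This completes the induction.

\medskip\noindent\emph{5. Proof of (ii).}
Let $|W|\le m/4$, and let $A$ be the set of nodes joined to $O$ by strong paths within $\ul W\cup O$. Then $A$ is a cluster, and $W$ lies in a slice $[B]$ of $A$ with $|B|\ge|A|-|O|$. Since $\pi(\emptyset)\le h_O$, summing \eqref{eq:slice} over all such $A$ and $B$ gives
\[
 1-\sigma\le h_O^{1/2}\sum_A\sum_B\sqrt{\omega(B)}\;\Xi_A .
\]
By \eqref{eq:moment}, the double sum has mean at most $\sum_{s\ge|O|}L^{Cs}\delta^{10(s-|O|)}\le2L^{2C}$.
\end{proof}

\subsection{One annealing step}\label{sec:step}

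Let $\mu_j$ be $\Pi^{(j)}$ conditioned on $\Ham(w,z)\le m_0$. It is the measure of a system with $U=[N]$ and $m=m_0$, in which $G$ is the set of inserted pairs. Let $\mathcal K_j$ be the transition kernel of round $j$ of Step~4. Put $\Lambda=N/\epsilon\ge4$ and $\eta=\eta_{m_0}$. By \eqref{eq:eps},
\begin{equation}\label{eq:eta}
 \eta=\delta^{m_0}\le e^{-cn}\le\Lambda^{-c/c_0}.
\end{equation}

\begin{lemma}\label{lem:step}
If the system of $\mu_j$ is admissible and $12N\theta>\epsilon$, then $\E\,\tv(\mu_j\mathcal K_j,\mu_{j+1})\le2\Lambda^{-5}$.
\end{lemma}

\begin{proof}
First fix the data, and write $\mu=\mu_j$ and $\psi=\psi_j/\psi_j(z)$. Let $\mathsf P$ be the chain modified to reject all proposals outside $\Omega$. It is reversible for $\mu$, and its spectrum lies in $[0,1]$. A move changes at most $m_0/2$ labels. So, when started from $\mu$, the two chains can be coupled to agree on $R$ states except with probability $R\sigma$.

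Let a bar denote the average over $R$ consecutive states of the stationary chain $\mathsf P$. Resampling selects a state in a set $\cS$ with conditional probability $\overline{\psi\one_\cS}/\bar\psi$. On the other hand, $\mu_{j+1}(\cS)$ is the mean of $\overline{\psi\one_\cS}/\mu(\psi)$. The two quantities differ by at most $|\bar\psi/\mu(\psi)-1|$, and this bound is also valid when $\bar\psi=0$. Hence
\[
 \tv(\mu\mathcal K_j,\mu_{j+1})\le R\sigma+\sqrt{\Var\bar\psi}\,/\mu(\psi).
\]

Put $\psi_\circ=\psi-\mu(\psi)$, $\varphi=R^{-1}\sum_{s=0}^{R-1}\mathsf P^s\psi_\circ$, and $V=\Cov_\mu(\psi,\varphi)$. All autocovariances are nonnegative, so $\Var\bar\psi\le2V$. By construction,
\[
 \mu(W)\mathsf P(W,W')\ge\frac1{2N}\kappa(W,W')\min\{\mu(W),\mu(W')\}.
\]
For $x\in[0,1]$, the number $R^{-1}\sum_{s<R}x^s$ lies in $[0,1]$, and its product with $1-x$ is at most $1/R$. The spectral theorem therefore gives
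\[
 \cQ(\varphi)\le\eta\,\mu(\varphi^2)+4N\mu\big(\varphi\,(\varphi-\mathsf P\varphi)\big)\le(\eta+4N/R)V .
\]
Since $V^2\le\|\psi\|^2\cQ(\varphi)$, we get $V\le\|\psi\|^2(\eta+4N/R)$. Thus
\begin{equation}\label{eq:step}
 \tv(\mu\mathcal K_j,\mu_{j+1})\le R\sigma+\frac{\|\psi\|}{\mu(\psi)}\sqrt{2\eta+8N/R}.
\end{equation}

The function $\psi$ depends on a set $O$ of at most two nodes. It equals $1+\sum_Sc_Sx_S$, summed over at most $K^2$ nonempty configurations on $O$, with $|c_S|\le2\max\psi$. Also $\mu(\psi)\ge h_O$. Hence
\[
 \|\psi\|/\mu(\psi)\le2h_O^{-1}\max\psi\sum_S\|x_S\| .
\]
When a pair $e$ is inserted, $\max\psi\le1+r_e$. When an initial factor is removed, $\max\psi\le1/\theta\le12\Lambda$. Now use Lemma~\ref{lem:cavity}, \eqref{eq:tail}, $L\le N^2$ and Markov's inequality. They give $\|\psi\|/\mu(\psi)\le\Lambda^C$ outside an event of probability at most $\Lambda^{-5}+4\eta$. By \eqref{eq:step}, the expected distance is at most
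\[
 \Lambda^{-5}+4\eta+2R\eta+\Lambda^C\sqrt{2\eta+8N/R}.
\]
By \eqref{eq:eta}, this is at most $2\Lambda^{-5}$ when $C_1$ is large and then $c_0$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

By convexity of $\tv$, it suffices to bound the mean distance between $\Pi_X$ and the law of the output given $X$, the splitting and $\hat z$. Except with probability $\epsilon_0+\epsilon/4$, the splitting is regular and $\Ham(\hat z,z')\le n/16$ for some relabelling $z'$ of $z$. We show that this event contributes at most $\epsilon/4$. Since $P_{z'}=P_z$, we may use $z'$ in place of $z$ in Lemma~\ref{lem:vote} and in the definition of $\mu_j$.

Suppose that $12N\theta\le\epsilon$. By Lemma~\ref{lem:vote}, $y=z'$ except with probability $N\theta$. When $y=z'$, the output is uniform on $\cO$, and its distance from $\Pi_X$ is $1-\Pi_X(\cO)$. By \eqref{eq:err} and \eqref{eq:info},
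\[
 \err_z(0)\le(1+Ke^{-nI/16})^N-1\le2N\theta .
\]
The contribution is at most $3N\theta\le\epsilon/4$.

Now suppose that $12N\theta>\epsilon$. Together with \eqref{eq:eps} this gives $\min\{I,1\}\le3000c_0$, so $I\le1/64$. Markov kernels contract total variation. Hence the law after Step~4 is within
\begin{equation}\label{eq:telescope}
 \tv(\Pi^{(0)},\mu_0)+\sum_j\tv(\mu_j\mathcal K_j,\mu_{j+1})
\end{equation}
of $\Pi_X$ conditioned on $\Ham(w,z')\le m_0$.

For the rounds of phases (a) and (b), condition on the splitting and on $\hat z$. Lemma~\ref{lem:vote} provides the independence required of a system. A node that still has its initial factor has $v_{ik}=\theta$ if $y(i)=z'(i)$, and $v_{ik}\le1/\theta$ otherwise. Thus $\E\sqrt{v_{ik}}\le2\sqrt\theta=2\delta^{11}$. A node without its initial factor has $v_{ik}=1$ and $\deg(i,k)\ge n/4$. As $Im_0\le1$, condition \eqref{eq:adm} holds in both cases, and Lemma~\ref{lem:step} applies.

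Phase (c) inserts pairs that were used to compute $\hat z$ and $y$. However, its terms in \eqref{eq:telescope} do not involve $y$. By symmetry of the labels, they are also the same for every relabelling $z'$. We may therefore bound them using $z'=z$, discarding the requirement on $\hat z$ and conditioning only on a regular splitting. The data then follow $P_z$, and Lemma~\ref{lem:step} applies again.

The sum in \eqref{eq:telescope} thus contributes at most $2N^2\Lambda^{-5}\le\epsilon/8$. The first term equals $\Pi^{(0)}\{|W|>m_0\}$. It contributes at most $2\eta$, by the calculation in \eqref{eq:tail}.

Distinct relabellings of $z$ differ at $2n>2m_0$ or more nodes, so the balls of radius $m_0$ around them are disjoint. Step~5 therefore turns $\Pi_X$ conditioned on one ball into $\Pi_X$ conditioned on $\ace(w,z)\le m_0$. By \eqref{eq:err}, the mean distance from this law to $\Pi_X$ is
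\[
 \err_z(m_0)\le\sum_{d>m_0}\big(eLe^{-nI/16}\big)^d\le2\eta .
\]
The contribution is at most $\epsilon/8+4\eta\le\epsilon/4$, by \eqref{eq:eta}.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:unknown}}

Condition \eqref{eq:comp} implies \eqref{eq:info}. Lemma~\ref{lem:pilot} and \eqref{eq:eps} give $\epsilon_0\le2e^{-N}\le\epsilon/4$. So Theorem~\ref{thm:main} follows from Theorem~\ref{thm:reduction}.

The first claim of Theorem~\ref{thm:unknown} follows by summing Lemma~\ref{lem:K} over $k$. On the event of Lemma~\ref{lem:pilot} we have $\hat K=K$, so the sampler acts as if $K$ had been given. Also, $\bar\Pi_X$ conditioned on $k=K$ equals $\Pi_X$. The total error is therefore at most $2e^{-N}+\epsilon/2+2Ne^{-n/8}\le\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:recovery}}

By \eqref{eq:err}, $\err_z(\alpha N)\le\sum_{d\ge1}(eKe^{-nI/16}/\alpha)^d$. This proves (i).

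For (ii), put $u=nI-\log N$, which is eventually positive. For $1\le d\le n$, the $d$th term of \eqref{eq:err} is at most $b_d^d$, where
\[
 \log b_d=1+\log K-\frac u2+\Big(\frac d{2n}\log N-\log d\Big).
\]
The expression in parentheses is convex in $d$. At both $d=1$ and $d=n$ it is at most $1+\frac12\log(N/n)$. For $d>n$, the bound $nd/8$ lets us take $b_d=eK(N/n)e^{-u/16}$. In both ranges $b_d\le e^2(N/n)^2e^{-u/16}\to0$. Hence $\err_z(0)\to0$.

If $N\to\infty$ and \eqref{eq:comp} holds, then $n\ge\sqrt N$. So $\epsilon=1/N$ eventually satisfies \eqref{eq:eps}, and $Ne^{-n/8}\to0$. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:unknown}.\qed

\end{document}
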